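# Which multiplicative noises are solvable? Matrix diffusions from the Kesten evolution to an elliptic gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusions of real symmetric or complex Hermitian $N\times N$ matrices with drift $f(\mathbf V)$ and noise $g(\mathbf V)\,d\mathbf B\,h(\mathbf V)+\text{h.c.}$, in the Itô or Stratonovich prescription. The functions $f,g,h$ are analytic, $g$ and $h$ are positive, and $\mathbf B$ is a self-adjoint or structureless Brownian matrix. Gautié's thesis solves five such models. We determine all noises for which the eigenvalue Fokker–Planck equation has a zero-flux solution. They form three explicit families, one of which gives a gas with interaction $\prod_{i<j}|\mathrm{sn}\frac{u_i-u_j}{2}|^\beta$. For every other noise and $N\ge3$, we prove that in any finite-dimensional space of analytic drifts, those whose stationary law is a product of one- and two-body factors form a set of dimension at most 26.

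**Keywords:** random matrices, multiplicative noise, matrix Kesten evolution, detailed balance, elliptic functions.

## Introduction

A scalar diffusion can be solved whatever the amplitude of its noise, since its stationary density is given by a quadrature. For matrices, the amplitude also enters the repulsion between eigenvalues, and the resulting force need not derive from a potential.

Several cases where it does are known: the processes of Dyson [3], Wishart [4] and Jacobi [5], the models of Rider–Valkó [6] and Grabsch–Texier [7], and the matrix Kesten evolution [2]. Related models appear in [8, 9]. In Section III.2.3 of his thesis [1], Gautié solves five power-law noises with an arbitrary Laurent polynomial drift, and finds a Vandermonde interaction each time. He observes that other exponents seem harder to solve, but does not decide which ones can be.

For general amplitudes and a structureless Itô noise, the eigenvalue equation is due to Graczyk and Małecki [10], and its large-$N$ limit is studied in [11]. See [12] for a survey. A neighbouring question, on quantum ground states of product form, goes back to Calogero [13] and is connected with random matrices in [14]. We know of no earlier classification of solvable noises.

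The goal of this paper is to find how far the list of [1] extends. It extends beyond Vandermonde interactions, to an elliptic one, but stops at three families. Outside them, for a generic drift, no pair interaction describes the stationary law, even if it is allowed to depend on the drift.

The outline is as follows. Section I defines the processes and states the results. Section II classifies the solvable noises, and Section III treats all the others. Section IV presents the elliptic gas and, as a perspective, the limits of the mapping to fermions.

## I. Matrix evolutions with multiplicative noise

### I.1 Definition

Let $I$ be an open interval. Let $\mathcal M_I$ be the set of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices with spectrum in $I$. Let $\mathbf X_t$ have independent real or complex Brownian entries with $\mathbb E|\mathbf X_{ij}|^2=t$. The processes $\mathbf H=(\mathbf X+\mathbf X^\dagger)/\sqrt2$ and $\tilde{\mathbf H}=(\mathbf X-\mathbf X^\dagger)/\sqrt2$ are independent. We study

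$$\boxed{\,d\mathbf V=f(\mathbf V)\,dt+\tfrac12\big[g(\mathbf V)\,d\mathbf B\,h(\mathbf V)+h(\mathbf V)\,d\mathbf B^\dagger g(\mathbf V)\big]\,}\tag{I.1}$$

Throughout, $f,g,h$ are real-analytic on $I$ and $g,h>0$. A *noise* consists of the pair $(g,h)$ and two choices:

- $\mathbf B=\mathbf H$ (symmetric noise) or $\mathbf B=\mathbf H+\tilde{\mathbf H}$ (asymmetric noise);
- the Itô ($\alpha=0$) or Stratonovich ($\alpha=\frac12$) prescription.

The following notation covers all cases.

| Prescription | Noise | $(\tilde g,\tilde h)$ | $\nu$ |
|---|---|---|---|
| Stratonovich | either | $(g,h)$ | 1 |
| Itô | asymmetric | $(g^2,h^2)$ | 1 |
| Itô | symmetric | $(g^2,h^2)$ | 2 |

Set $A=g^2h^2$, $D=\tilde g\tilde h$ and $\theta=\frac1{2\nu}\log(\tilde g/\tilde h)$. Let $u(x)$ be a primitive of $1/D$, and define

$$S(x,y)=\sqrt{D(x)D(y)}\,\cosh^\nu\!\big(\theta(x)-\theta(y)\big),\qquad K(x,y)=\frac{S(x,y)}{D(x)\,(x-y)}.\tag{I.2}$$

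The function $K(x,y)-\frac1{x-y}$ is analytic on $I^2$. For $\nu=1$ we have $S=\frac12[\tilde g(x)\tilde h(y)+\tilde h(x)\tilde g(y)]$.

### I.2 Joint eigenvalue evolution

While the eigenvalues are distinct, they obey the Itô equations

$$d\lambda_i=\Big[f(\lambda_i)+\frac\alpha\beta A'(\lambda_i)+A(\lambda_i)\sum_{j\ne i}K(\lambda_i,\lambda_j)\Big]dt+\sqrt{\frac{2A(\lambda_i)}\beta}\,dB_i ,\tag{I.3}$$

with independent Brownian motions $B_i$.

To prove this, put $s^\pm_{ij}=\frac12[g(\lambda_i)h(\lambda_j)\pm h(\lambda_i)g(\lambda_j)]$. In the eigenbasis the noise has entries $s^+_{ij}d\mathbf H_{ij}$, plus $s^-_{ij}d\tilde{\mathbf H}_{ij}$ in the asymmetric case. In the Itô prescription the off-diagonal variance is $(s_{ij}^+)^2$ or $(s_{ij}^+)^2+(s_{ij}^-)^2$. It equals $S(\lambda_i,\lambda_j)$ in both cases, and $A=D$. Second-order perturbation theory gives (I.3).

In the Stratonovich prescription, let $\mathbf\Pi_i$ be the spectral projectors. The chain rule gives
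$$d\lambda_i=f(\lambda_i)\,dt+\mathrm{Tr}\big[(gh)(\lambda_i)\,\mathbf\Pi_i\circ d\mathbf H\big].$$
The martingale part of $d\mathbf\Pi_i$ is that of $\sum_{j\neq i}(\mathbf\Pi_jd\mathbf V\mathbf\Pi_i+\mathbf\Pi_id\mathbf V\mathbf\Pi_j)/(\lambda_i-\lambda_j)$. Since $\tilde{\mathbf H}$ is independent of $\mathbf H$, the Itô correction is
$$\frac1\beta(gh)(gh)'(\lambda_i)+(gh)(\lambda_i)\sum_{j\neq i}\frac{s^+_{ij}}{\lambda_i-\lambda_j},$$
which is again (I.3). In particular, the Stratonovich eigenvalue process never depends on the symmetry of the noise, as observed for linear amplitudes in [1, 7].

The stationary Fokker–Planck equation of (I.3) reads

$$\sum_i\partial_i(Y_iP)=0,\qquad Y_i=\beta f(\lambda_i)-(1-\alpha)A'(\lambda_i)+A(\lambda_i)\Big[\beta\sum_{j\ne i}K(\lambda_i,\lambda_j)-\partial_i\log P\Big].\tag{I.4}$$

By a *stationary solution* we mean a solution of the form $P=|\Delta(\vec\lambda)|^\beta\,\Theta(\vec\lambda)$, where $\Delta$ is the Vandermonde determinant and $\Theta$ is positive, symmetric and analytic on $I^N$. We do not require it to be normalizable.

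This definition covers every true stationary law. The generator of (I.1) is elliptic with analytic coefficients on the connected set $\mathcal M_I$. If the process stays in $\mathcal M_I$ and has a stationary law, that law is therefore unique, invariant under conjugation, and has a positive analytic density. The restriction of this density to diagonal matrices is $\Theta$, up to a constant.

A solution has *zero flux* if every $Y_i$ vanishes. For $N\ge3$, it has *pair form* if $\partial_1\partial_2\partial_3\log\Theta\equiv0$. This holds whenever $P$ is a product of one- and two-body factors.

### I.3 Main results

For a polynomial $p=p_0+p_1x+p_2x^2$ that is positive on an interval, write

$$p(x,y)=p_0+p_1\frac{x+y}2+p_2xy,\qquad \tau_p(x,y)=\frac{|x-y|}{p(x,y)+\sqrt{p(x)p(y)}} .$$

We introduce three families of pairs $(\tilde g,\tilde h)$, each with an interaction $E(x,y)$.

**(A)** The functions $p=\tilde g^2$ and $q=\tilde h^2$ are polynomials of degree at most 2. Here $E=(\tau_p\tau_q)^{1/2}$.

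**(B)** The function $D$ is a polynomial of degree at most 2, and $\omega=D\theta'$ is constant. Then $\mu^2=\frac14(D'^2-2DD'')$ is a real constant, and
$$E(x,y)=\exp\int^{|u(x)-u(y)|}\frac{\mu\cosh^\nu(\omega\delta)}{\sinh(\mu\delta)}\,d\delta ,$$
with the obvious limit if $\mu=0$.

**(C)** There are positive, non-proportional affine functions $\ell_1,\ell_2$ on $I$ and a polynomial $\rho$ of degree at most 2 such that, with $\xi=\sqrt{\ell_1/\ell_2}$,
$$\tilde h=\ell_2\sqrt{\rho(\xi)},\qquad \tilde g=\xi\,\tilde h .$$
Here $E(x,y)=\tau_\rho(\xi(x),\xi(y))$.

We call a noise *solvable* if $\nu=1$ and it belongs to (A), (B) or (C), or if $\nu=2$ and it belongs to (B).

> **Theorem 1.** *Let $N\ge2$. For a solvable noise and any analytic drift, Eq. (I.4) has the zero-flux solution*
> $$\boxed{\,P(\vec\lambda)=\prod_{i<j}E(\lambda_i,\lambda_j)^\beta\ \prod_iA(\lambda_i)^{\alpha-1}\exp\Big(\beta\int^{\lambda_i}\frac fA\Big)\,}\tag{I.5}$$
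> *For any other noise, no drift admits a zero-flux solution.*

The absence of detailed balance does not by itself exclude an explicit stationary law. The next result addresses this.

> **Theorem 2.** *Fix a noise that is not solvable, and linearly independent analytic functions $f_1,\dots,f_n$ on $I$. There is a set $\mathcal Z\subset\mathbb R^n$, a countable union of real algebraic sets of dimension at most 26, with the following property. If $\vec m\notin\mathcal Z$ and $f=\sum_jm_jf_j$, then for no $N\ge3$ does Eq. (I.4) have a stationary solution of pair form.*

For the power laws considered in [1], the outcome is as follows.

> **Corollary 3.** *Let $I=(0,\infty)$, $g=x^a$ and $h=x^b$, with $a\ge b$. The solvable noises are exactly those of the table below. For any other noise and all large $n$, almost every drift $\sum_{|j|\le n}m_jx^j$ with $m_n<0<m_{-n}$ gives a process whose stationary law exists and is not of pair form, for every $N\ge3$.*

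| Noise | Solvable line | Other solvable $(a,b)$ |
|---|---|---|
| Stratonovich | $a+b=1$ | $(0,0),\ (\frac12,0),\ (1,\frac12),\ (1,1)$ |
| Itô, asymmetric | $a+b=\frac12$ | $(0,0),\ (\frac14,0),\ (\frac12,\frac14),\ (\frac12,\frac12)$ |
| Itô, symmetric | $a+b=\frac12$ | $(0,0),\ (\frac12,\frac12)$ |

The models of [1] are $(1,0)$ and $(1,1)$ in the first row, $(\frac12,0)$ in the second, and the Kesten noise $(\frac12,\frac12)$ in the third.

## II. Solvable noises

We first reduce the zero-flux condition to a functional equation. We then check that the three families solve it and prove that nothing else does.

### II.1 The zero-flux condition

If all $Y_i$ vanish, the equality of the mixed derivatives of $\log P$ gives

$$\partial_yK(x,y)=\partial_xK(y,x).\tag{II.1}$$

By (I.2), this says that $D(x)\partial_x+D(y)\partial_y$ annihilates $S(x,y)/(x-y)$. Hence (II.1) is equivalent to

$$\boxed{\ \frac{S(x,y)}{x-y}=\Phi\big(u(x)-u(y)\big)\ }\tag{II.2}$$

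for some odd function $\Phi$. Its reciprocal $\Psi=1/\Phi$ is then odd and analytic, with $\Psi'(0)=1$.

Conversely, if $E$ is symmetric and $\partial_x\log E=K$, substitution in (I.4) shows that (I.5) has zero flux. Moreover $E/|x-y|$ is positive and analytic, so (I.5) is a stationary solution. Under (II.2), one may take $\log E=\int^{|u(x)-u(y)|}\Phi$.

Let $x=X(u)$ be the inverse of $u(x)$, so that $X'=D(X)$, and set
$$Z(u,v)=\frac{X(u)-X(v)}{\sqrt{X'(u)X'(v)}} .$$
The functions $X'^{-1/2}$ and $XX'^{-1/2}$ both solve $\eta''=Q\eta$, where

$$Q=\tfrac14D_x^2-\tfrac12DD_{xx},\qquad Q_x=-\tfrac12DD_{xxx}.\tag{II.3}$$

Thus $Z(\cdot,v)$ is the solution that vanishes at $v$ with slope 1. Regarding $\theta$ as a function of $u$, Eq. (II.2) becomes

$$Z(u,v)=\cosh^\nu\!\big(\theta(u)-\theta(v)\big)\,\Psi(u-v).\tag{II.4}$$

Related equations of addition type, also with elliptic solutions, were solved by Braden and Buchstaber [15]. We treat (II.4) directly.

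### II.2 Stationary solutions

**Family (B).** Here $Q=\mu^2$, so $Z=\sinh(\mu(u-v))/\mu$. Also $\theta(u)-\theta(v)=\omega(u-v)$. Hence (II.4) holds with the announced interaction.

**Family (A).** Let $\Gamma=p(x,y)+\sqrt{p(x)p(y)}$. It is positive, because
$$p(tx+(1-t)y)=t^2p(x)+2t(1-t)\,p(x,y)+(1-t)^2p(y)>0\quad\text{on }[0,1].$$
The identities $(x-y)\partial_xp(x,y)=p(x,y)-p(y)$ and $\frac12(x-y)p'(x)=p(x)-p(x,y)$ give $(x-y)\partial_x\Gamma=\Gamma\,\big(1-\sqrt{p(y)/p(x)}\big)$. Therefore

$$\partial_x\log\tau_p=\frac{\sqrt{p(y)/p(x)}}{x-y}.\tag{II.5}$$

On the other hand, for $\nu=1$,

$$K(x,y)=\frac1{2(x-y)}\Big[\frac{\tilde g(y)}{\tilde g(x)}+\frac{\tilde h(y)}{\tilde h(x)}\Big].\tag{II.6}$$

So $K=\partial_x\log(\tau_p\tau_q)^{1/2}$. In this family $u=\int dx/\sqrt{pq}$ is an elliptic integral, and (II.2) is a form of Euler's addition theorem.

**Family (C).** For some constant $c_0\ne0$ we have $\xi(x)^2-\xi(y)^2=c_0(x-y)/(\ell_2(x)\ell_2(y))$ and $2\xi\xi'=c_0/\ell_2^2$. Inserting these in (II.6) gives
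$$K(x,y)=\xi'(x)\,\frac{\sqrt{\rho(\xi(y))/\rho(\xi(x))}}{\xi(x)-\xi(y)} .$$
By (II.5), this equals $\partial_x\log\tau_\rho(\xi(x),\xi(y))$.

This proves the first assertion of Theorem 1.

### II.3 Completeness of the list

Assume (II.4). In this subsection, primes denote derivatives in $u$ or in $\delta=u-v$. Define

$$\omega=\theta'(u),\quad T=\tanh\big(\theta(u)-\theta(v)\big),\quad c=\Psi'''(0),\quad L=\frac{\Psi'}\Psi,\quad M=\frac{\Psi''}\Psi-c .$$

The function $L(\delta)$ is odd, while $M(\delta)$ is even and vanishes at 0. Inserting (II.4) in $\partial_u^2Z=QZ$ yields
$$Q=\nu\omega^2+\nu(\nu-1)\omega^2T^2+\nu T(\omega'+2\omega L)+c+M .$$
As $\delta\to0$, we have $T\to0$ and $TL\to\omega$. It follows that

$$Q=3\nu\omega^2+c,\qquad (\nu-1)\omega^2T^2+T(\omega'+2\omega L)=2\omega^2-\frac M\nu.\tag{II.7}$$

If $\omega$ is constant, so is $Q$, and (II.3) places the noise in (B). From now on, **$\omega$ is not constant**.

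#### a) The case $\nu=1$

Write the second equation of (II.7) as $T\mathcal D=\mathcal N$, with $\mathcal D=\omega'+2\omega L$ and $\mathcal N=2\omega^2-M$. Differentiate it in $u$ at fixed $v$, using $\partial_uT=\omega(1-T^2)$, and multiply by $\mathcal D$. This eliminates $T$:

$$\omega(\mathcal D^2-\mathcal N^2)+\mathcal N\,(\omega''+2\omega'L+2\omega L')-\mathcal D\,(4\omega\omega'-M')=0.\tag{II.8}$$

At fixed $u$, the part of (II.8) that is odd in $\delta$ is $\omega'(M'-2LM)=0$. Hence $M=2\kappa\Psi^2$ for a constant $\kappa$. Integrating $\Psi''=c\Psi+2\kappa\Psi^3$ gives

$$\boxed{\ \Psi'^2=1+c\Psi^2+\kappa\Psi^4\ }\tag{II.9}$$

We now have $M'=2LM$, $L'=c+M-L^2$ and $ML^2=2\kappa+cM+\frac12M^2$. With these, the even part of (II.8) becomes

$$\omega\big(2\omega\omega''-3\omega'^2-4\omega^4+4c\omega^2+12\kappa\big)+M\big(8\omega^3+4c\omega-\omega''\big)=0.\tag{II.10}$$

We will use the classical fact that products of two solutions of $\eta''=Q\eta$ span the kernel of $\mathcal R=\partial_u^3-4Q\partial_u-2Q'$.

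*Suppose $\kappa\ne0$.* Then $M$ is not constant, so (II.10) forces $\omega''=8\omega^3+4c\omega$. Using $Q=3\omega^2+c$, we compute
$$\mathcal R\,e^{\pm2\theta}=\pm2\,(\omega''-8\omega^3-4c\omega)\,e^{\pm2\theta}=0 .$$
The kernel of $\mathcal R$ is spanned by $1/X'$, $X/X'$ and $X^2/X'$. Since $\tilde g^2=X'e^{2\theta}$ and $\tilde h^2=X'e^{-2\theta}$, both are polynomials in $x$ of degree at most 2. This is family (A).

*Suppose $\kappa=0$.* For any basis $\eta_1,\eta_2$ of solutions of $\eta''=c\eta$,

$$\Psi(u-v)\propto\eta_1(u)\eta_2(v)-\eta_2(u)\eta_1(v).\tag{II.11}$$

If the four functions $e^{\pm\theta}\eta_1,e^{\pm\theta}\eta_2$ were independent, (II.4) would show that the functions $Z(\cdot,v)$ span a space of dimension 4. They span a space of dimension 2. Hence there are solutions of $\eta''=c\eta$, not both zero and again denoted $\eta_1,\eta_2$, such that
$$\eta_1=\xi\,\eta_2,\qquad \xi:=e^{2\theta}=\tilde g/\tilde h .$$
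They are independent because $\xi$ is not constant. They therefore have no common zero, so neither vanishes, and we may take both positive.

Put $\ell_2=\tilde h\eta_2$ and $\ell_1=\xi^2\ell_2$. By (II.2) and (II.11),
$$x-y=S\Psi\ \propto\ \ell_1(x)\ell_2(y)-\ell_2(x)\ell_1(y).$$
Choosing two values of $y$ with different $\xi(y)$ shows that $\ell_1$ and $\ell_2$ are affine in $x$. The constant function 1 lies in the kernel of $\partial_u^3-4c\partial_u$, so it is a quadratic form in $\eta_1,\eta_2$. In other words, $\eta_2^{-2}=\rho(\xi)$ with $\deg\rho\le2$. Thus $\tilde h=\ell_2\sqrt{\rho(\xi)}$, and this is family (C).

#### b) The case $\nu=2$

We show that a non-constant $\omega$ is impossible. At fixed $u$,
$$T=\omega\delta-\tfrac12\omega'\delta^2+\big(\tfrac16\omega''-\tfrac13\omega^3\big)\delta^3+\cdots,\qquad L=\delta^{-1}+\tfrac c3\delta+\cdots .$$
The order $\delta^2$ of (II.7) says that $2\omega\omega''-3\omega'^2+2\omega^4+4c\omega^2$ is constant. On an interval where $\omega\omega'\ne0$, this is a linear equation for $\omega'^2$ as a function of $\omega$. Its solution is
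$$\omega'^2=-2\omega^4+c_1\omega^3+4c\omega^2+c_2 .$$

Consequently $\omega$ extends to a meromorphic function on $\mathbb C$, which is elliptic or a degeneration of one. It has a pole $u_0$, because the integral of $d\omega/\omega'$ converges at $\omega=\infty$. Comparing leading terms shows that this pole is simple, with residue $\pm \mathrm i/\sqrt2$.

By analytic continuation, the second equation of (II.7) holds for complex $u$ near any regular point $v$ of $\omega$, with $T=\tanh\int_v^u\omega$. Fix $v$ in a small punctured disc around $u_0$. On that disc, the equation is quadratic in $T$. Its coefficients are single-valued meromorphic functions of $u$, and the leading one is $\omega^2\not\equiv0$. But continuing $u$ around $u_0$ produces infinitely many distinct solutions,
$$\tanh\Big(\int_v^u\omega+\sqrt2\,\pi j\Big),\qquad j\in\mathbb Z .$$
This contradiction completes the proof of Theorem 1. ∎

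## III. Unsolvable noises

We now prove Theorem 2. The idea is that the three-body part of (I.4) does not involve the drift, and fixes the pair interaction up to 16 numbers. The two-body part then fixes the drift up to 10 more.

Translate so that $0\in I$. Let $\mathbb K\subset\mathbb R$ be the countable field generated by the Taylor coefficients at 0 of $g,h,f_1,\dots,f_n$. Suppose that $P$ is a stationary solution of pair form for $f=\sum_jm_jf_j$ and some $N\ge3$. Near the origin,
$$\log\Theta=\beta\sum_{i<j}W(\lambda_i,\lambda_j)+\sum_i\psi(\lambda_i),$$
where $W$ is symmetric and divisible by $xy$. Set $\phi=\psi'$ and

$$G(x,y)=\frac1{x-y}+\partial_xW,\qquad R(x,y)=A(x)\big[K(x,y)-G(x,y)\big],\qquad r=\beta f-(1-\alpha)A'-A\phi .$$

The function $R$ is analytic. With subscripts indicating the arguments, (I.4) becomes

$$\sum_i\Big[r'_i+\beta\sum_{j\ne i}(\partial_xR)_{ij}+\Big(r_i+\beta\sum_{j\ne i}R_{ij}\Big)\Big(\phi_i+\beta\sum_{l\ne i}G_{il}\Big)\Big]=0.\tag{III.1}$$

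Group the terms according to the set of indices they involve. In each group the poles combine into divided differences, so every group is a power series at the origin.

### III.1 Three-body terms

Write the homogeneous part of $W$ of degree $d$ as
$$W_d=\sum_{c=1}^{d-1}w_c\,x^{d-c}y^c,\qquad w_c=w_{d-c},$$
and put $\gamma_c=(d-c)w_c$.

Consider in (III.1) the coefficient of $\lambda_1^a\lambda_2^b\lambda_3^c$, with $a,b,c\ge1$ and $a+b+c=d-2$. Only the terms $R_{ij}G_{il}$ with $\{i,j,l\}=\{1,2,3\}$ contribute. The part $W_d$ enters through the divided differences of $-A(0)\partial_xW_d$, and no higher part enters. We obtain

$$A(0)\,(\gamma_a+\gamma_b+\gamma_c)=\text{a polynomial over }\mathbb K\text{ in the coefficients of }W_2,\dots,W_{d-1}.\tag{III.2}$$

*For $d\ge9$, these equations determine $W_d$.* Indeed, suppose that all the sums $\gamma_a+\gamma_b+\gamma_c$ vanish. Comparing the triples $(a+1,1,c)$ and $(a,2,c)$ shows that $\gamma$ is affine on $\{1,\dots,d-4\}$. Hence $\gamma_c=C(3c-d+2)$ there, for a constant $C$. The symmetry $w_4=w_{d-4}$ reads $4\gamma_4=(d-4)\gamma_{d-4}$, that is,
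$$2C\,(d-8)(d+1)=0 .$$
So $C=0$ and $w_c=0$ for $c\le d-4$. By symmetry, all $w_c$ vanish.

The parts $W_2,\dots,W_8$ have $1+1+2+2+3+3+4=16$ coefficients. Let $\mathbb K_1$ be the field obtained by adjoining them to $\mathbb K$. By induction on $d$, all Taylor coefficients of $W$, and hence of $R$, lie in $\mathbb K_1$.

### III.2 Two-body terms

Put $\Omega=\partial_yG=(x-y)^{-2}+\partial_x\partial_yW$ and $\Xi=\partial_yR$. Apply $\partial_1\partial_2$ to (III.1) and set the other variables to 0. The terms containing $r$ or $\phi$ give $\beta\,\mathcal T(r,\phi)$, where

$$\mathcal T(r,\phi)=\partial_x\big[r(x)\Omega+\phi(x)\Xi(x,y)\big]+\partial_y\big[r(y)\Omega+\phi(y)\Xi(y,x)\big].\tag{III.3}$$

The remaining terms have coefficients in $\mathbb K_1$. Hence so does $\mathcal T(r,\phi)$.

> **Lemma.** *On pairs of real formal power series, the kernel of $\mathcal T$ has dimension at most 10.*

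*Proof.* The noise is not solvable, so by Section II the function $\partial_yK$ is not symmetric. Since $\Omega$ is symmetric, $\Xi=A(x)(\partial_yK-\Omega)$ has a nonzero Taylor series. Let $\Xi_0$ be its lowest homogeneous part, of degree $e$. Define $\mathcal T_0$ by replacing $\Omega$ and $\Xi$ in (III.3) with $(x-y)^{-2}$ and $\Xi_0$.

Give the pair $(x^j,0)$ the weight $j-3$, and the pair $(0,x^j)$ the weight $j+e-1$. The image under $\mathcal T$ of a pair of weight $s$ is its image under $\mathcal T_0$, which is homogeneous of degree $s$, plus terms of higher degree. So the lowest-weight part of an element of $\ker\mathcal T$ is a polynomial element of $\ker\mathcal T_0$. Any finite-dimensional space of pairs has a basis with independent lowest-weight parts. It therefore suffices to bound the polynomial kernel of $\mathcal T_0$.

Choose real numbers $v_1\ne v_2$ with $\Xi_0(v_2,v_1)\ne0$. Let $(r,\phi)$ be a polynomial element of $\ker\mathcal T_0$ such that $r,r',r'',\phi,\phi'$ vanish at both $v_1$ and $v_2$. These are ten linear conditions.

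At $y=v_j$ the second term of $\mathcal T_0$ vanishes. The first bracket is then constant in $x$, and it vanishes at $x=v_j$. Hence
$$r(x)=-\phi(x)\,(x-v_j)^2\,\Xi_0(x,v_j),\qquad j=1,2 .$$
If $\phi\not\equiv0$, this gives $(x-v_1)^2\Xi_0(x,v_1)=(x-v_2)^2\Xi_0(x,v_2)$, which fails at $x=v_2$. So $\phi=r=0$. ∎

### III.3 Counting the drifts

By the lemma, we can select at most ten Taylor coefficients which, together with the image under $\mathcal T$, determine any pair of series. Adjoin their values for $(r,\phi)$ to $\mathbb K_1$. The resulting field $\mathbb K_2$ has transcendence degree at most 26 over $\mathbb K$.

Let $\pi:\mathbb R\to\mathbb K_2$ be a $\mathbb K_2$-linear projection, applied to series coefficient by coefficient. Each coefficient of $\mathcal T(r,\phi)$ is a finite $\mathbb K_1$-linear combination of coefficients of $r$ and $\phi$. So $(\pi r,\pi\phi)$ has the same image and the same selected coefficients as $(r,\phi)$, and the two pairs are equal. All Taylor coefficients of $r$ and $\phi$, and therefore of $f$, lie in $\mathbb K_2$.

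The $f_j$ are independent and have coefficients in $\mathbb K$, so every $m_j$ lies in $\mathbb K_2$ as well. Thus $\vec m$ belongs to an algebraic variety defined over $\mathbb K$, of dimension at most 26. There are countably many such varieties, and they do not depend on $N$. Taking for $\mathcal Z$ the union of their real points proves Theorem 2. ∎

### III.4 Power-law noises

To prove Corollary 3, take $(\tilde g,\tilde h)=(x^a,x^b)$ with $a\ge b$.

- Family (A) requires $2a,2b\in\{0,1,2\}$.
- Family (B) requires $a+b\in\{0,1,2\}$ and $(a-b)x^{a+b-1}$ constant.
- Family (C) requires $a-b=\frac12$ and $b\in\{0,\frac14,\frac12\}$.

Their union is the first row of the table. The Itô rows follow by halving the exponents, keeping only (B) for symmetric noise.

For the second assertion, let $\mathcal V=\mathrm{Tr}(\mathbf V+\mathbf V^{-1})$, so that the spectrum lies in $[1/\mathcal V,\mathcal V]$. Apply the generator to $\mathcal V$. By (I.3) and the mean value theorem, the noise contributes at most $C\mathcal V^{n_0}$, where $n_0$ depends only on $a$ and $b$. The drift contributes $\sum_if(\lambda_i)(1-\lambda_i^{-2})\le C-C'\mathcal V^n$, with $C'>0$.

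For $n>n_0$ the total tends to $-\infty$ as $\mathcal V\to\infty$. By Khasminskii's criterion [16], the process stays in $\mathcal M_I$ and has a stationary law. If also $2n+1>26$, the set $\mathcal Z$ has measure zero. ∎

## IV. The elliptic gas and the quantum mapping

### IV.1 An elliptic stationary law

Let $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ be the Jacobi functions of modulus $0<k<1$, with quarter-period $\mathsf K$.

> **Proposition 4.** *Take $I=(-1,1)$, $g=\sqrt{1-x^2}$, $h=\sqrt{1-k^2x^2}$ and $f=-mx$, in the Stratonovich prescription. Suppose $\gamma=\beta m/(1-k^2)>1$. Then the process (I.1) stays in $\mathcal M_I$ and is reversible. In the variables $\lambda_i=\mathrm{sn}\,u_i$, its stationary density on $(-\mathsf K,\mathsf K)^N$ is proportional to*
> $$\boxed{\ \prod_{i<j}\Big|\mathrm{sn}\frac{u_i-u_j}2\Big|^\beta\ \prod_i\Big(\frac{\mathrm{cn}\,u_i}{\mathrm{dn}\,u_i}\Big)^\gamma\ }\tag{IV.1}$$

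*Proof.* The noise is in family (A), with $x=\mathrm{sn}\,u$. Since $E$ depends only on $u(x)-u(y)$, analyticity allows us to identify it at $y=0$:
$$E(\mathrm{sn}\,u,0)^2=\frac{\mathrm{sn}^2u}{(1+\mathrm{cn}\,u)(1+\mathrm{dn}\,u)}=\frac{1-\mathrm{cn}\,u}{1+\mathrm{dn}\,u}=\mathrm{sn}^2\frac u2 .$$
The factor $A^{-1/2}$ in (I.5) cancels against the Jacobian, and $\exp(\beta\int f/A)=(\mathrm{cn}\,u/\mathrm{dn}\,u)^\gamma$. This gives (IV.1), which is integrable.

Let $\mathcal P(\mathbf V)=\Theta(\vec\lambda)$ be the corresponding matrix density. Consider the difference between the generator of (I.1) and the $\mathcal P$-symmetric diffusion operator with the same second-order part. It is a vector field, equivariant under conjugation. At a diagonal matrix it is fixed by all diagonal sign matrices, so it is diagonal. It also annihilates functions of the eigenvalues, because the flux vanishes. It is therefore zero, and the process is $\mathcal P$-symmetric.

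Finally, take cutoffs $\prod_i\chi_\varepsilon(u_i)$, where $\chi_\varepsilon$ falls from 1 to 0 as $|u|$ goes from $\mathsf K-2\varepsilon$ to $\mathsf K-\varepsilon$. They tend to 1, and their Dirichlet energy is $O(\varepsilon^{\gamma-1})\to0$. The existence of such cutoffs implies recurrence [17, Thm. 1.6.3], hence non-explosion and the invariance of $\mathcal P$. ∎

The interaction in (IV.1) interpolates between that of the circular ensembles ($k=0$) and $\tanh\frac{u_i-u_j}2$ ($k=1$). For $\beta=2$, the latter is the interaction of the $O(2)$ matrix model [18].

The gas also has a Pfaffian structure. For even $N$, an identity from the theory of Ising correlations [19] states that
$$\prod_{i<j}\sqrt k\,\mathrm{sn}(v_i-v_j)=\mathrm{Pf}\big[\sqrt k\,\mathrm{sn}(v_i-v_j)\big].$$
For even $N$, the interaction is thus the modulus of a Pfaffian when $\beta=1$, and is proportional to $\det\big[\mathrm{sn}\frac{u_i-u_j}2\big]$ when $\beta=2$.

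### IV.2 Limits of the quantum mapping

For a solvable Stratonovich noise, (I.3) becomes
$$du_i=\mathcal F_i\,dt+\sqrt{2/\beta}\,dB_i,\qquad \mathcal F_i=\frac f{gh}(\lambda_i)+\sum_{j\neq i}\Phi(u_i-u_j).$$
The stochastic-to-quantum mapping used in [1] gives the potential $\sum_i\big(\frac\beta4\mathcal F_i^2+\frac12\partial_{u_i}\mathcal F_i\big)$.

> **Proposition 5.** *For a solvable Stratonovich noise and $N\ge3$, the following are equivalent:*
>
> *(i) the quantum potential is a sum of one- and two-body terms;*
>
> *(ii) $\Phi'+\Phi^2$ is constant;*
>
> *(iii) $E(x,y)=|\varphi(x)-\varphi(y)|\,\sigma(x)\sigma(y)$ for some monotone $\varphi$ and positive $\sigma$.*

*Proof.* Write $E=|\mathsf E(u-v)|$ with $\mathsf E$ odd and analytic, so that $\mathsf E''/\mathsf E=\Phi'+\Phi^2$.

Under (ii), $\mathsf E$ is a hyperbolic sine, a sine or a linear function, and its addition formula gives (iii). The three-body sums in the potential are then constant, by the addition formula for $\coth$, $\cot$ or $1/\delta$. This gives (i).

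Under (iii), the translates of $\mathsf E$ span a space of dimension 2, so $\mathsf E,\mathsf E',\mathsf E''$ are dependent. Parity then gives (ii).

It remains to deduce (ii) from (i), for which we follow Calogero's approach [13]. With $\Sigma=\Phi_{12}+\Phi_{23}+\Phi_{31}$, condition (i) implies $\partial_1\partial_2\partial_3\Sigma^2=0$. Put $\delta=u_1-u_2$ and $z=\frac12(u_1+u_2)-u_3$, and write $\Phi(\delta)=\delta^{-1}+c_3\delta+\cdots$. Then
$$\Sigma^2-\Phi(\delta)^2=-2\Phi'(z)+\delta^2\big(\Phi'^2-2c_3\Phi'-\tfrac1{12}\Phi'''\big)(z)+O(\delta^4).$$
Since $\partial_1\partial_2=\frac14\partial_z^2-\partial_\delta^2$, we obtain

$$\Phi'''+6\Phi'^2-12c_3\Phi'=\text{const}.\tag{IV.2}$$

Outside family (B), Eq. (II.9) holds. It gives $\Phi'^2=\Phi^4+c\Phi^2+\kappa$, $\Phi'''=(6\Phi^2+c)\Phi'$ and $c_3=-c/6$. Then (IV.2) makes $\Phi'$ a rational function of $\Phi$. The quartic is therefore a perfect square, and $\Phi'=-\Phi^2-c/2$.

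In family (B), $\Phi=\mu\cosh(\omega\delta)/\sinh(\mu\delta)$. Equation (IV.2) allows only the residues 0 and 1. If $\mu\ne0$, the residues at $\mathrm i\pi/\mu$ and $2\mathrm i\pi/\mu$ are $-\cos(\pi\omega/\mu)$ and $\cos(2\pi\omega/\mu)$, so $\omega/\mu$ is an odd integer. Thus $\mu$ is real in all cases, with $|\omega|\ge|\mu|$. If the inequality were strict, the term $6\Phi'^2$ would dominate (IV.2) as $\delta\to+\infty$. Hence $|\omega|=|\mu|$, which is (ii). ∎

For the gas (IV.1), $\mathsf E=\mathrm{sn}(\delta/2)$ violates (ii). It is therefore not a Dyson log-gas in any coordinate, and for $N\ge3$ its quantum Hamiltonian contains three-body forces.

## Conclusion

Among the evolutions (I.1) with positive analytic amplitudes, a zero-flux solution exists exactly for the three families of Theorem 1. They contain the models of [1], further power-law models and an elliptic gas. For every other noise and $N\ge3$, a generic drift in a family with more than 26 parameters admits no stationary law of pair form. For solvable Stratonovich noises, the mapping to fermions with at most pair potentials holds only when the stationary solution is a Dyson log-gas in some coordinate.

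Two questions remain open. Theorem 2 does not decide the case of a prescribed drift such as $\mathbf 1+m\mathbf V$, and we do not know whether exceptional drifts exist at all. Sums of several independent noises also lie outside our setting, as do drifts containing traces of $\mathbf V$.
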